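# Globally Dominated Actions in Linear Fitted-Q Iteration with Multiple Reward Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which actions are optimal for some state and some preference in linear fitted-Q iteration with $m$ actions, $p$ state features and $D$ basis rewards. Assuming a conjecture, Lizotte, Bowling and Murphy (2012) argued that an action optimal only in the interior of the domain must take part in a tie of $p+D+1$ actions. We show that the correct number is $\max(p,D-1)+2$. This bound is unconditional and sharp in all dimensions, and it shows that the earlier search procedure can discard useful actions. We then give an exact algorithm that finds all globally dominated actions in polynomial time whenever ties have bounded size, for arbitrary $m$, $p$ and $D$. In particular, it is polynomial for any fixed number of actions. Finally, we prove that the exponent of its running time is optimal up to a constant factor under the Exponential Time Hypothesis.

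**Keywords:** reinforcement learning, multiple rewards, dominated actions, bilinear inequalities, computational complexity

## 1. Introduction

Treatments for chronic disease are judged on several outcomes at once, and patients weigh those outcomes differently. Lizotte et al. (2012) showed how to analyze a sequential trial without fixing the weights in advance. Their version of fitted-Q iteration estimates the value of each treatment as a function of the patient's features and of a *preference*, which is a vector of weights on the outcomes.

Given these estimates, we would like to know which treatments are worth offering at all. An action is *globally dominated* if no combination of features and preference makes it optimal. With the preference held fixed, testing an action is a linear program, and the same is true with the features held fixed. When both vary, the region where an action is optimal can be non-convex, disconnected and very small.

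Such a region can sometimes be detected through the points where several actions tie for the best value. We determine how large a tie must occur, and we show that the size of the largest tie controls the cost of finding all globally dominated actions.

## 2. Related Problems, Existing Methods, and Contributions

Barrett and Narayanan (2008) computed optimal policies for all preferences over a finite state space. For one continuous feature and two rewards, Lizotte et al. (2010) proved that an action optimal only in the interior of the domain is optimal at a three-way tie. Proposition 7 of Lizotte et al. (2012) extends this statement to higher dimensions, with ties of $p+D+1$ actions, conditional on their Conjecture 6 about roots of polynomial systems. Their procedure searches for such ties on each of the exponentially many faces of the domain. We know of no later work that settles the proposition.

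General methods from real algebraic geometry solve the domination problem in $m^{O(p+D)}$ operations (Basu et al., 2006), which is exponential in the number of features even for a handful of treatments. Systems with a fixed number of quadratic constraints can be solved in polynomial time (Barvinok, 1993; Grigoriev and Pasechnik, 2005), but here the $2p+D$ inequalities describing the domain also count as constraints.

On the negative side, a single non-convex direction makes quadratic programming NP-hard (Pardalos and Vavasis, 1991; Matsui, 1996). Boveroux et al. (2026) deduce NP-hardness for linear programs whose matrix depends on one parameter, which is essentially our case $D=2$. Those reductions let both the number of variables and the number of constraints grow. Lower bounds parameterized by dimension are known for quadratic problems with a growing number of non-convex directions (Knauer et al., 2015; Ari and Hildebrand, 2026).

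This paper contributes:

- An unconditional replacement for Proposition 7 of Lizotte et al. (2012), with the best possible tie size for every $p$ and $D$ (Theorem 2)
- A description, using few parameters, of a set of points that suffices for testing every action (Theorem 4)
- An exact algorithm that lowers the exponent from $O(p+D)$ to $O(\min(\tau,p+D))$, where $\tau\le m$ is the size of the largest tie (Theorem 5)
- A matching conditional lower bound, valid even with two rewards or with one feature (Theorem 6)

## 3. Background

### 3.1 Problem Framework

We work first at the final timepoint $T$. Let $\mathcal A$ be a set of $m$ actions, let $\psi\in\mathcal S\subset\mathbb R^p$ be the feature vector, and let $\delta\in\mathcal D$ be the preference. Here $\mathcal D$ is a subset of the simplex $\Delta=\{\delta\in\mathbb R^D:\delta\ge0,\ \sum_l\delta_{[l]}=1\}$. Regression produces one matrix $B^a$ per action, and the estimated values are

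$$Q_a(\psi,\delta)=\begin{bmatrix}1&\psi^{\mathsf T}\end{bmatrix}B^a\delta=f_a(\delta)+\psi^{\mathsf T}g_a(\delta),\tag{1}$$

with $f_a$ and $g_a$ linear. Because the entries of $\delta$ sum to one, every function that is separately affine in $\psi$ and $\delta$ has this form. Every choice of matrices is the least-squares fit to some noise-free data set.

We take $\mathcal S$ and $\mathcal D$ to be compact and convex, of dimensions $p\ge1$ and $d=D-1\ge1$. Interiors and boundaries are relative to affine hulls. Write $\mathcal A^*(\psi,\delta)$ for the set of actions that maximize (1).

A point is a *certificate* for $a$ if $a\in\mathcal A^*(\psi,\delta)$, and it is a *$k$-tuple point* if $|\mathcal A^*(\psi,\delta)|\ge k$. An action is globally dominated if it has no certificate. We call it *hidden* if it has a certificate, but none on the boundary of $\mathcal S\times\mathcal D$. The size of the largest tie is

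$$\tau=\max_{(\psi,\delta)\in\mathcal S\times\mathcal D}|\mathcal A^*(\psi,\delta)|.$$

### 3.2 Tools

*Sign enumeration.* Consider $s\ge2$ polynomials of degree at most three in $v$ variables, with $\ell$-bit integer coefficients. All sign vectors that they attain on $\mathbb R^v$ can be listed in $s^{O(v)}\ell^{O(1)}$ bit operations (Basu et al., 2006, Chapter 13).

*The Exponential Time Hypothesis (ETH).* We use the following form, which is equivalent to the usual one by the sparsification lemma (Impagliazzo et al., 2001). There is an $\varepsilon>0$ such that no algorithm solves 3-SAT in time $O(2^{\varepsilon\ell})$, where $\ell$ is the number of variables plus the number of clauses. Only Theorem 6 assumes ETH.

## 4. Hidden Actions and Ties

We start with a small example and then treat the general case. Proofs of the numbered results appear in Appendix A.

### 4.1 Two State Features, $D=3$ Basis Rewards

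Let $\mathcal S=[-1,1]^2$ and $\mathcal D=\Delta$. Put $y=(\delta_{[0]}-\frac13,\ \delta_{[1]}-\frac13)$ and $z=\psi-y$, and consider four actions:

$$Q_1=0,\qquad Q_2=-z_1,\qquad Q_3=-z_2,\qquad Q_4=\psi^{\mathsf T}y+2(z_1+z_2)-0.01.$$

Action 1 is optimal exactly when

$$z\ge0\quad\text{and}\quad\|y\|^2+(2+y_1)z_1+(2+y_2)z_2\le0.01.$$

These conditions imply $\|y\|\le0.1$ and $0\le z_1,z_2\le0.01$, so they fail on the boundary. At $y=0$ and $\psi=(0.001,0.001)$, action 1 is the only optimal action. It is therefore hidden.

The domain is four-dimensional, but there are no ties of five or six actions. A procedure that examines only such ties and the boundary will report that action 1 is globally dominated.

The 4-tuple points here form the circle $z=0$, $\|y\|=0.1$. Conjecture 6 of Lizotte et al. (2012) is used to follow a tie set out to the boundary by varying one coordinate. On this circle, the two real solutions merge and disappear as $y_1$ passes $0.1$. The conjecture thus fails over the reals, and a complex solution is not a certificate.

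### 4.2 $p$ State Features, Arbitrary $D$

Our argument moves the preference until the action is about to stop being optimal for every state. At that moment its region in state space must degenerate. This reasoning needs linearity in only one of the two arguments.

**Lemma 1 (A vanishing region forces a tie)** *Let $X\subset\mathbb R^p$ be compact and convex with non-empty interior, and let $Y$ be a connected metric space. Let each $Q_b(x,y)$, $b\in\mathcal A$, be affine in $x$, with coefficients continuous in $y$. Suppose that $a$ has a certificate in $X\times Y$, has none in $\partial X\times Y$, and has none in $X\times\{y_0\}$ for some $y_0\in Y$. Then $a$ is optimal at a $(p+2)$-tuple point.*

Applying the lemma to each argument in turn gives a bound that cannot be improved.

**Theorem 2 (Sharp tie size)** *Let $n=\max(p,D-1)$, and fix any domain $\mathcal S\times\mathcal D$ as in Section 3.1.*

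*(a) Every hidden action is optimal at an $(n+2)$-tuple point.*

*(b) For every $m\ge n+2$, there is a non-empty open set of coefficients $(B^a)_{a\in\mathcal A}$ for which there is no $(n+3)$-tuple point and $m-n-1$ actions are hidden. Each of these actions is the only optimal action at some point.*

For $p=1$ and $D=2$, part (a) is the triple-point lemma of Lizotte et al. (2010).

Since $n+2<p+D+1$, part (b) contradicts the conclusion of Proposition 7 of Lizotte et al. (2012). One unit of the discrepancy comes from counting the simplex as $D$-dimensional. With that corrected, the proposition would promise ties of $p+D$ actions. By Theorem 2, this corrected statement is true exactly when $p=1$ or $D=2$. That range includes the clinical example of Lizotte et al., in which one feature interacts with treatment. Outside it, their procedure can miss all but $n+1$ of the actions, and the failure persists under small changes to the coefficients.

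### 4.3 Timepoints $t<T$

At earlier timepoints, $f_a$ and $g_a$ are continuous and piecewise-linear in $\delta$ (Lizotte et al., 2012, Section 4.3). Lemma 1 applies directly, so a hidden action is optimal at a $(p+2)$-tuple point at every timepoint.

For piecewise-linear coefficients this is sharp for every $D$. Use affine coordinates $(x,y)$ centered at an interior point, and take the $p+2$ functions

$$0,\quad -x_1,\ \dots,\ -x_p,\quad \textstyle\sum_ix_i+\|y\|_\infty-\rho.$$

The first is optimal exactly when $x\ge0$ and $\sum_ix_i+\|y\|_\infty\le\rho$, so it is hidden for small $\rho>0$.

## 5. Finding All Globally Dominated Actions

Correcting the tie size does not by itself give an efficient method. The relevant ties need not be isolated points, and there are still exponentially many faces to visit. We therefore search a different set.

In this section $\mathcal S=[-1,1]^p$ and $\mathcal D=\Delta$. Other rectangles are handled by an affine change of features. A polytope of preferences given by its vertices is handled by treating each vertex as a basis reward. The matrices $B^a$ are rational, and $L$ is the number of bits needed to write out all their entries.

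### 5.1 Certificates with Few Parameters

Let $\operatorname{clip}:\mathbb R^p\to\mathcal S$ truncate each coordinate to $[-1,1]$.

**Definition 3 (Candidate set)** *For $k\ge1$, let $\mathcal C_k$ be the set of $(\psi,\delta)\in\mathcal S\times\Delta$ such that $\delta$ has at most $k+1$ non-zero entries and*

$$\psi=\operatorname{clip}\Big(\sum_{b\in J}\lambda_b\,g_b(\delta)\Big)\tag{2}$$

*for some $J\subseteq\mathcal A$ with $|J|\le2k+1$ and some $\lambda\in\mathbb R^J$.*

Once $J$ and the support of $\delta$ are chosen, a candidate is described by at most $3k+2$ real numbers, regardless of $p$ and $D$. The clipped form is familiar from separable quadratic programming with few linear constraints (Helgason et al., 1980; Megiddo and Tamir, 1993). In our problem there may be many constraints, and they move with $\delta$.

**Theorem 4 (The candidate set suffices)** *For every $k\ge1$:*

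*(a) If action $a$ has a certificate, and none of its certificates is a $(k+1)$-tuple point, then $a$ has a certificate in $\mathcal C_k$.*

*(b) If the domain contains a $(k+1)$-tuple point, then so does $\mathcal C_k$.*

Part (a) says where to look when ties are small. Part (b) provides a stopping rule: if the search of $\mathcal C_k$ meets no large tie, then no large tie exists anywhere. Neither part requires general position.

### 5.2 The Algorithm

> **Algorithm 1** Actions that are not globally dominated
>
> **for** $k=1$ **to** $p+D$ **do**
> &emsp; Compute $\mathcal F_k=\{\mathcal A^*(\psi,\delta):(\psi,\delta)\in\mathcal C_k\}$ by sign enumeration in $(\lambda,\delta)$
> &emsp; **if** every member of $\mathcal F_k$ has at most $k$ actions **then return** their union
> **end for**
> Compute all sets $\mathcal A^*(\psi,\delta)$ by sign enumeration in $(\psi,\delta)$, and **return** their union

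**Theorem 5 (Running time)** *Algorithm 1 returns exactly the actions that are not globally dominated. It uses*

$$(m+p+D)^{O(\kappa)}L^{O(1)}\ \text{ bit operations, where }\ \kappa=\min(\tau,\ p+D).$$

The algorithm does not need to know $\tau$. Since $\tau\le m$, it runs in polynomial time for any fixed number of treatments. The same holds with arbitrarily many treatments if only a bounded number are ever optimal at the same point.

For $t<T$, fitted-Q iteration supplies simplices that cover $\Delta$, on each of which all the Q-functions are linear in $\delta$. In barycentric coordinates each simplex gives an instance of (1). We run Algorithm 1 once per simplex and take the union of the results.

### 5.3 Complexity Lower Bounds

Both terms in $\kappa$ are needed, even when the preference or the state is one-dimensional.

**Theorem 6 (The exponent has optimal order)** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently large fixed $k$ and each class below, no algorithm decides in time $O(L^{ck})$ whether a given action is globally dominated:*

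1. *$D=2$ and $p=2k$;*
2. *$p=1$ and $D=2k+1$;*
3. *$D=2$ and $m=4k+5$;*
4. *$p=1$ and $m=4k+5$.*

In each class $\kappa\le4k+5$, so Algorithm 1 takes time $L^{O(k)}$. The reduction also recovers NP-hardness when $k$ is allowed to grow, which completes the following classification.

**Corollary 7** *Assume $\mathrm P\ne\mathrm{NP}$. Fix the values of some of $m$, $p\ge1$ and $D\ge2$, and leave the others unrestricted. Global domination is decidable in polynomial time if and only if $m$ is fixed, or both $p$ and $D$ are fixed.*

## 6. Discussion and Future Work

### 6.1 The Shape of the State Domain

Theorem 2 holds on any convex domain as in Section 3.1. Theorem 5 uses the rectangular state domain assumed by Lizotte et al. (2012), and some such restriction is necessary. If $\mathcal S$ may be any polytope given by inequalities, constraints (4) and (5) of our reduction can be absorbed into $\mathcal S$. The problem is then NP-hard with three actions and two rewards, as one would expect from Pardalos and Vavasis (1991).

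### 6.2 Limitations

The constants in our upper and lower exponents do not match, and we have not implemented Algorithm 1. At earlier timepoints its total cost depends on the number of linear pieces, which may grow exponentially with the horizon. Finally, our results concern the estimated Q-functions. Removing a treatment from clinical use would also require an assessment of sampling error.

## 7. Conclusion

A hidden action always takes part in a tie of $\max(p,D-1)+2$ actions, and no larger tie can be guaranteed. When ties have bounded size, all globally dominated actions can be identified exactly in polynomial time, with any number of actions, features and rewards. Under ETH, the linear dependence of the exponent on the tie size cannot be avoided.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $R(y)$ be the compact convex set of $x\in X$ such that $a$ is optimal at $(x,y)$. Let $P=\{y:R(y)\ne\emptyset\}$. Compactness of $X$ and continuity imply that $P$ is closed. It is non-empty and omits $y_0$, so by connectedness it is not open. Choose $y\in P$ outside the interior of $P$, and choose an extreme point $x$ of $R(y)$. By hypothesis, $x$ is interior to $X$.

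Let $J$ be the set of actions other than $a$ that are optimal at $(x,y)$. The gradients in $x$ of $Q_a-Q_b$, for $b\in J$, span $\mathbb R^p$. Otherwise some $v\ne0$ would be orthogonal to all of them, and $x\pm\eta v$ would lie in $R(y)$ for small $\eta>0$, contradicting extremality. Hence $|J|\ge p$.

Suppose $|J|=p$. The linear system

$$Q_a(x',y')=Q_b(x',y'),\qquad b\in J,$$

in the unknown $x'$ is non-singular at $y'=y$. For $y'$ near $y$, it therefore has a solution $x'$ that tends to $x$ as $y'\to y$. This solution stays in $X$, and the actions outside $J\cup\{a\}$ stay strictly worse than $a$. Thus $P$ contains a neighborhood of $y$, a contradiction. So $|J|\ge p+1$. ∎

### A.2 Proof of Theorem 2

**(a)** A hidden action has no certificate in $\partial\mathcal S\times\mathcal D$ or in $\mathcal S\times\partial\mathcal D$, and both boundaries are non-empty. Lemma 1 with $(X,Y)=(\mathcal S,\mathcal D)$ gives a certificate that is a $(p+2)$-tuple point. With $(X,Y)=(\mathcal D,\mathcal S)$, it gives one that is a $(d+2)$-tuple point.

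**(b)** Choose affine coordinates $x$ on $\mathcal S$ and $y$ on $\mathcal D$ in which both sets lie in the unit ball and have the origin in their interiors. Pad $x$ and $y$ with zeros to length $n$, and put $z=x-y$.

The function $\mu(z)=\max(z_1,\dots,z_n,-\sum_lz_l)$ is continuous, positively homogeneous, and positive for $z\ne0$. So there is a $K>0$ with $K\mu(z)\ge3\|z\|$. Introduce $n+1$ *base actions* with values $Kz_1,\dots,Kz_n$ and $-K\sum_lz_l$.

Choose distinct points $u_1,\dots,u_{m-n-1}$ on the first coordinate axis, close enough to the origin that each $(u_j,u_j)$ is interior to the domain. For $\rho>0$, give the remaining actions the values

$$Q_j=\rho-(x-u_j)^{\mathsf T}(y-u_j)=\rho-\|y-u_j\|^2-z^{\mathsf T}(y-u_j).$$

All these functions have the form (1). Since $\|y-u_j\|\le2$,

$$Q_j-K\mu(z)\le\rho-\|y-u_j\|^2-\|z\|.$$

Let $U_j=\{(x,y):\|y-u_j\|^2+\|z\|\le2\rho\}$. These sets shrink to the points $(u_j,u_j)$ as $\rho\to0$. Fix $\rho$ so small that they are pairwise disjoint and avoid the boundary. Outside $U_j$, some base action beats action $j$ by more than $\rho$. At $(u_j,u_j)$, action $j$ beats every base action by $\rho$.

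Now allow each Q-function to change by less than $\rho/2$ uniformly on the domain. This defines an open set of coefficients on which both comparisons remain strict. Action $j$ is then optimal only within $U_j$, and it is the only optimal action at $(u_j,u_j)$. At any point, at most one action other than the base actions is optimal. Hence no tie has more than $n+2$ actions. ∎

### A.3 Proof of Theorem 4

We use a standard fact. Let $\psi^*$ be the point of least Euclidean norm in a non-empty set $\{\psi\in[-1,1]^p:u_j^{\mathsf T}\psi\le t_j\text{ for all }j\}$ defined by finitely many constraints. Then

$$\psi^*=\operatorname{clip}\Big(-\sum_j\mu_ju_j\Big),\qquad\text{with }\mu_j=0\text{ unless }u_j^{\mathsf T}\psi^*=t_j.\tag{3}$$

Indeed, the constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give $-\sum_j\mu_ju_j=\psi^*+\eta$, where $\eta_i\ge0$ if $\psi^*_i=1$, $\eta_i\le0$ if $\psi_i^*=-1$, and $\eta_i=0$ otherwise. Clipping both sides gives (3).

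**(a)** Let $(\psi^0,\delta^0)$ be a certificate for $a$, and let $\delta$ be a vertex of the non-empty polytope $\{\delta'\in\Delta:a\in\mathcal A^*(\psi^0,\delta')\}$. At least $D-1$ defining inequalities are tight at $\delta$. At most $k-1$ of them compare $a$ with another action. So at least $D-k$ entries of $\delta$ vanish, and at most $k$ are non-zero.

Keep this $\delta$, and let $\psi$ be the point of least norm in $\{\psi'\in\mathcal S:a\in\mathcal A^*(\psi',\delta)\}$, a set that contains $\psi^0$. The tight comparisons have normals $g_b(\delta)-g_a(\delta)$ with $b\in\mathcal A^*(\psi,\delta)$. By (3), $\psi$ has the form (2) with $J=\mathcal A^*(\psi,\delta)$, and $|J|\le k$ by hypothesis.

**(b)** Let $(\psi^0,\delta^0)$ be a $(k+1)$-tuple point. We change first the preference and then the state.

*Step 1: a sparse preference.* Consider

$$E=\{(\delta,v):\delta\in\Delta,\ v\ge Q_b(\psi^0,\delta)\text{ for all }b\in\mathcal A\}.$$

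This is a $D$-dimensional polyhedron containing no line. Every non-empty face of it therefore contains a vertex, and any two vertices are joined by a path of edges. Call a vertex *crowded* if at least $k+1$ action inequalities are tight there. The corresponding actions are all optimal.

The tie at $\delta^0$ defines a non-empty face, so a crowded vertex exists. Follow a path to it from a vertex lying over a corner of $\Delta$, and let $(\delta,v)$ be the first crowded vertex on the path. If it is the starting vertex, $\delta$ has one non-zero entry.

Otherwise, consider the edge by which we arrived. At least $D-1$ inequalities are tight on the whole edge. At most $k$ of them are action inequalities, because the other endpoint is not crowded. So at least $D-1-k$ entries of $\delta$ vanish. In both cases, $(\psi^0,\delta)$ is a $(k+1)$-tuple point and $\delta$ has at most $k+1$ non-zero entries.

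*Step 2: a path of states.* Fix this $\delta$, and let $I$ consist of $k+1$ actions that are optimal at $(\psi^0,\delta)$. For $\theta\ge0$, let $\psi_\theta$ be the unique point of least norm in

$$P_\theta=\{\psi\in\mathcal S:Q_b(\psi,\delta)-Q_a(\psi,\delta)\le\theta\ \text{ for all }a\in I,\ b\in\mathcal A\}.$$

Each $P_\theta$ contains $\psi^0$, and all actions in $I$ are optimal throughout $P_0$.

The map $\theta\mapsto\psi_\theta$ is continuous. To see this, let $\theta_i\to\theta$. There are points of $P_{\theta_i}$ tending to $\psi_\theta$: take $\psi_\theta$ itself if $\theta_i\ge\theta$, and take $(\theta_i/\theta)\psi_\theta+(1-\theta_i/\theta)\psi^0$ otherwise. Every limit point of $\psi_{\theta_i}$ therefore has norm at most $\|\psi_\theta\|$. It also lies in $P_\theta$, so it equals $\psi_\theta$. Compactness of $\mathcal S$ gives convergence.

If the constraint indexed by $(a,b)$ is tight at $\psi_\theta$, then $Q_b=Q_a+\theta\ge Q_{b'}$ there for every $b'$, so $b$ is optimal. By (3), $\psi_\theta$ has the form (2) with

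$$J=I\cup\mathcal A^*(\psi_\theta,\delta).$$

*Step 3: the last large tie.* Let $C=\{\psi:(\psi,\delta)\in\mathcal C_k\}$. Since $\operatorname{clip}$ is piecewise affine, $C$ is a finite union of affine images of polyhedra, and so it is closed. It contains $0$. If $(0,\delta)$ is a $(k+1)$-tuple point, we are done.

Otherwise, let $\Theta$ be the set of $\theta\ge0$ for which $(\psi_\theta,\delta)$ is a $(k+1)$-tuple point. It contains $0$ and is closed by continuity. It is bounded, because $\psi_\theta=0$ for large $\theta$. Let $\theta^*=\max\Theta$. For every $\theta>\theta^*$, the set $J$ of Step 2 has at most $2k+1$ elements, so $\psi_\theta\in C$. Letting $\theta$ decrease to $\theta^*$ gives $\psi_{\theta^*}\in C$. ∎

### A.4 Proof of Theorem 5

For $k<\tau$, Theorem 4(b) shows that round $k$ does not return. If round $k=\tau$ is reached, it returns, and by Theorem 4(a) its output contains every action that has a certificate. It contains no other action, because $\mathcal C_k$ lies in the domain.

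The last line is reached only when $\tau>p+D$. It enumerates the signs of the differences $Q_a-Q_b$ and of the affine functions that define the domain. This determines all the sets $\mathcal A^*(\psi,\delta)$, at a cost of $(m+p+D)^{O(p+D)}L^{O(1)}$.

It remains to compute $\mathcal F_k$. There are at most $(D+1)^{k+1}(m+1)^{2k+1}$ ways to choose a set $G$ of at most $k+1$ reward indices and a set $J$ of at most $2k+1$ actions. Fix one choice, and set the entries of $\delta$ outside $G$ to zero. Each coordinate of $\xi=\sum_{b\in J}\lambda_bg_b(\delta)$ is then a polynomial of degree at most two in at most $3k+2$ variables. Enumerate the sign vectors of

$$\mathcal P=\{\delta_{[l]}:l\in G\}\cup\Big\{\sum_{l\in G}\delta_{[l]}-1\Big\}\cup\{\xi_i-1,\ \xi_i+1:1\le i\le p\},$$

and keep those that express $\delta\in\Delta$.

Wherever a retained sign vector $\omega$ is attained, $\operatorname{clip}(\xi)$ equals a known polynomial vector $\psi^\omega$, whose $i$th entry is $-1$, $\xi_i$ or $1$. Enumerate signs again, now for $\mathcal P$ together with all differences $Q_a(\psi^\omega,\delta)-Q_b(\psi^\omega,\delta)$. These have degree at most three. Each sign vector that extends $\omega$ determines a set of optimal actions. The sets obtained over all $G$, $J$ and $\omega$ are exactly the members of $\mathcal F_k$.

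Every call involves $O(m^2+p+D)$ polynomials in $O(k)$ variables. After clearing denominators, their coefficients have $L^{O(1)}$ bits. Round $k$ therefore costs $(m+p+D)^{O(k)}L^{O(1)}$, and only rounds $k\le\kappa$ are executed. ∎

### A.5 Proof of Theorem 6

We reduce from $k$-SUM. The input consists of non-empty sets $Z_1,\dots,Z_k\subseteq\{0,\dots,M\}$, each of size at most $N$, and a target $\sigma$. The question is whether $\sum_i\alpha_i=\sigma$ for some $\alpha_i\in Z_i$.

Following the idea of Pardalos and Vavasis (1991) and Matsui (1996), we treat the choices as the digits of one number and compare a linearized square of that number with its true square. Here each digit ranges over a whole set $Z_i$ and is handled by one polytope in $\mathbb R^3$. This lets us keep either the number of variables or the number of constraints linear in $k$.

*Step 1: one digit.* Put $h_i=(4M+1)^{i-1}$ and $H=h_{k+1}$. Let $P_i$ be the convex hull of the at most $2N$ *generators*

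$$\big(v,\ \ v+h_i\alpha,\ \ h_i^2\alpha^2+2h_i\alpha v\big),\qquad\alpha\in Z_i,\quad v\in\{0,h_i/4\}.$$

For fixed $\alpha$ this expression is affine in $v$, so it lies in $P_i$ for every $v\in[0,h_i/4]$.

We claim that every $(v,w,q)\in P_i$ satisfies $q\ge w^2-v^2$, and that equality implies $(w-v)/h_i\in Z_i$. Write the point as the expectation of a random generator with parameters $(\alpha,V)$, and let $(\alpha',V')$ be an independent copy. Then

$$\begin{aligned}q-(w^2-v^2)&=h_i^2\operatorname{Var}(\alpha)+2h_i\operatorname{Cov}(\alpha,V)\\&=\tfrac12E\big[h_i^2(\alpha-\alpha')^2+2h_i(\alpha-\alpha')(V-V')\big]\\&\ge\tfrac14h_i^2\,E\big[(\alpha-\alpha')^2\big].\end{aligned}$$

The last line uses $|V-V'|\le h_i/4$ and the inequality $|\alpha-\alpha'|\le(\alpha-\alpha')^2$ for integers. If the left side is zero, then $\alpha$ is constant and equals $(w-v)/h_i$. This proves the claim.

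*Step 2: the system.* Set $w_0=0$, and consider the following constraints on $w_1,\dots,w_k$, $q_1,\dots,q_k$ and $y\in[0,1]$:

$$(w_{i-1},w_i,q_i)\in P_i\qquad(1\le i\le k),\tag{4}$$

$$\sum_i(w_i-w_{i-1})/h_i=\sigma,\tag{5}$$

$$Hy\le w_k,\qquad\sum_iq_i\le Hy\,w_k.\tag{6}$$

In any solution $w_k\ge0$, so (6) gives $\sum_iq_i\le w_k^2=\sum_i(w_i^2-w_{i-1}^2)$. By Step 1, $q_i=w_i^2-w_{i-1}^2$ for every $i$. Hence $(w_i-w_{i-1})/h_i\in Z_i$, and (5) gives a solution to $k$-SUM.

Conversely, given a solution $(\alpha_i)$ to $k$-SUM, put $w_i=\sum_{j\le i}h_j\alpha_j$, $q_i=w_i^2-w_{i-1}^2$ and $y=w_k/H$. Then $0\le w_i\le(h_{i+1}-1)/4$, and (4)–(6) hold.

*Step 3: two descriptions.* For a description with few variables, write each $P_i$ using linear inequalities. This takes polynomial time because $P_i\subset\mathbb R^3$. Constraint (4) forces all $w_i$ and $q_i$ into $[0,H^2]$. Take the $2k$ unknowns $x=(w,q)/(2kH^2)$.

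For a description with few constraints, let $x\ge0$ have one entry for each generator of each $P_i$. Require the entries belonging to $P_i$ to sum to $1/k$, and define $(v_i,w_i,q_i)$ as $k$ times the corresponding weighted sum of generators. Constraint (4) becomes $v_i=w_{i-1}$. With (5) and (6), there are $2k+1$ equations and two inequalities. This makes $4k+4$ inequalities apart from $x\ge0$.

In both descriptions, every solution has $x\ge0$ and $\sum_jx_j\le1$. Every inequality has the form $F(x,y)\ge0$ with $F$ separately affine. Create an action $a$ with value $0$, and one action with value $-F$ for each inequality. Then choose either

- $\psi=x$ in the unit cube and $\delta=(1-y,y)$, or
- $\psi=y\in[0,1]$ and $\delta=(x,\ 1-\sum_jx_j)$.

In either case the domain enforces $x\ge0$, and $a$ has a certificate exactly when the $k$-SUM instance is solvable. After rescaling the features, the first description gives classes 1 and 2, and the second gives classes 3 and 4.

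*Step 4: the exponent.* The hardness of $k$-SUM under ETH is known (Pătraşcu and Williams, 2010). We give the standard short argument for the version we need. A 3-SAT formula with $\ell$ variables and clauses in total reduces to Subset Sum with $2\ell$ non-negative integers of $O(\ell)$ bits (Cormen et al., 2009, Section 34.5.5). Split the integers into $k$ nearly equal groups, and let $Z_i$ be the set of subset sums of group $i$. We may take $N=2^{2\ell/k+1}$.

The construction time and the length $L$ are at most $(Nk\ell)^C$ for an absolute constant $C$. Put $c=\varepsilon/(4C)$ and fix $k\ge1/c$. An $O(L^{ck})$ algorithm would decide the formula in time

$$O\big((Nk\ell)^{Cck}\big)=2^{\varepsilon\ell/2}\,\ell^{O(k)},$$

which contradicts ETH. ∎

### A.6 Proof of Corollary 7

If $m$ is fixed, or both $p$ and $D$ are fixed, then $\kappa$ is bounded and Theorem 5 applies.

Otherwise, $m$ and at least one of $p$ and $D$ are unrestricted. Apply the construction of Section A.5 with one Subset Sum integer per group. This takes polynomial time, so deciding whether a certificate exists is NP-hard for $D=2$ and also for $p=1$. Duplicating basis rewards or adding unused features extends these conclusions to every larger fixed value of $D$ or $p$, respectively. ∎

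## References

C. Ari and R. Hildebrand. Curvature batching for integer and mixed-integer quadratic programming. arXiv:2604.04851, 2026.

L. Barrett and S. Narayanan. Learning all optimal policies with multiple criteria. In *Proceedings of the 25th International Conference on Machine Learning*, pages 41–47, 2008.

A. I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10:1–13, 1993.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.

T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*. MIT Press, third edition, 2009.

D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

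R. Helgason, J. Kennington, and H. Lall. A polynomially bounded algorithm for a singly constrained quadratic program. *Mathematical Programming*, 18:338–343, 1980.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 53:276–295, 2015.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Efficient reinforcement learning with multiple reward functions for randomized controlled trial analysis. In *Proceedings of the 27th International Conference on Machine Learning*, pages 695–702, 2010.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Linear fitted-Q iteration with multiple reward functions. *Journal of Machine Learning Research*, 13:3253–3295, 2012.

T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.

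N. Megiddo and A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Operations Research Letters*, 13:203–211, 1993.

P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, pages 1065–1075, 2010.
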